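\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{condition}[theorem]{Condition}

\title{A Short Proof and a Correction of the Greedy Guarantee\\
for Causal Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence Maximization (IM) looks for a few seeds whose cascade is as valuable
as possible. In the causal version of Su, Zhang and Qiu, a node is worth its
individual treatment effect, which may be negative. Their main theorem gives
greedy selection two guarantees: 1) the ratio $1-1/e$ for positive effects, and
2) the same ratio with two additive losses for signed effects. We give short
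proofs for fixed effects, the case that their proof treats. The first guarantee
is a union bound. For the second, one exchange induction gives the tight bound
$\sigma(S^g_K)\ge\sigma(S^*)-K\epsilon_1\epsilon_2$. This yields the printed
inequality, with its exact constants, whenever the greedy set has non-negative
value, and always if greedy returns its best prefix. Some proviso is necessary:
the printed inequality is false for every $K\ge4$. Once a missing factor $K$ is
restored in its last term, it follows from our bound with no proviso.
\end{abstract}

\section{Introduction}

Campaigns in marketing and public health rely on a few early adopters to pass a
message on. Choosing them so as to reach the most people is the
\textbf{I}nfluence \textbf{M}aximization (IM) problem~\cite{kkt}. Reaching a
person is not always a gain, however. The CauIM framework of Su, Zhang and
Qiu~\cite{su} therefore weights each node by its individual treatment effect
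(ITE). With weights of both signs, the objective $\sigma$ need not be monotone or
submodular, and one asks: \textit{how much can greedy selection lose?}

Let $S^g_K$ be the greedy set of $K$ seeds and let $S^*$ be optimal. The main
theorem of~\cite{su} (Theorem~4.4 there) asserts the ratio $1-1/e$ for positive
ITEs, and for signed ITEs it asserts
\begin{equation}\label{printed}
\sigma(S^g_K)\ \ge\ \Big(1-\frac1e\Big)\big(\sigma(S^*)-K\epsilon_1\epsilon_2\big)
-\epsilon_2\,e^{\frac1K-1}. \tag{$\star$}
\end{equation}
Here $\epsilon_1$ bounds the effect of one extra seed on an activation
probability, and $\epsilon_2$ bounds the expected absolute weight that one seed
reaches. The argument in~\cite{su} establishes weak forms of monotonicity and
submodularity in three claims. It then unrolls a recurrence and estimates the
resulting sum by an integral.

None of these steps is needed. The marginal gain of a node varies by at most
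$\epsilon_1\epsilon_2$ over all seed sets, so each greedy pick can be compared
with a single optimal seed. This bounds the total loss by
$K\epsilon_1\epsilon_2$.

\textbf{We do not prove the theorem exactly as printed, because it is false.}
Our contributions are as follows.
\textbf{i)} For fixed ITEs we prove the first part in full. We prove
\eqref{printed} whenever $\sigma(S^g_K)\ge-e^{1/K}\epsilon_2$, and a corrected
form of it in all cases (Theorem~\ref{main}).
\textbf{ii)} We show that the same induction works under a weaker hypothesis, and
we determine which of the two printed guarantees survives when ITEs depend on the
activation state (Theorem~\ref{nonempty} and Proposition~\ref{dynamic}).
\textbf{iii)} We give counterexamples to the unrestricted statements and locate
the lost factor in the original proof (Section~\ref{examples}).

\section{Preliminary}

\paragraph{Notations and Basic Concepts}
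Let $V$ be the finite node set of a graph or hypergraph, and let $1\le K\le|V|$.
We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. A diffusion is
given by jointly distributed random sets $R(v)\subseteq V$ with $v\in R(v)$. The
seed set $S$ activates $R(S):=\bigcup_{v\in S}R(v)$. This live-edge description
covers the Independent Cascade (IC) and Linear Threshold models~\cite{kkt}. It
also covers the contact process SICP used in~\cite{su}, with one attempt per node
or with repeated attempts up to a fixed horizon: draw all attempts in advance.

We call the diffusion a \emph{cascade} if the nodes $u$ independently draw random
sets $L(u)$ of out-neighbours, and $R(v)$ is the set reachable from $v$ in the
resulting digraph. IC and one-attempt SICP are cascades.

\paragraph{Problem Formulation}
Node $i$ has an ITE $\tau_i\in\mathbb R$. As in the proof in~\cite{su}, the
$\tau_i$ are fixed numbers unless we say otherwise. Put\footnote{The activation
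probability is also written in~\cite{su} as a sum over the seeds. In general that
sum is only an upper bound, so we use the probability itself.}
\[
p_i(S):=\Pr[i\in R(S)],\qquad p_i(v):=p_i(\{v\}),\qquad
\sigma(S):=\sum_{i\in V}\tau_i\,p_i(S),
\]
and let $S^*$ maximize $\sigma(S)$ subject to $|S|\le K$. For all $v$ and $S$,
define the increments
\begin{align*}
\delta_i(v\mid S)&:=p_i(S+v)-p_i(S)=\Pr[i\in R(v)\setminus R(S)],\\
\Delta(v\mid S)&:=\sigma(S+v)-\sigma(S)=\sum_i\tau_i\,\delta_i(v\mid S).
\end{align*}
Both vanish when $v\in S$.

\section{Methodology}

\subsection{Two Challenges}
(i) Signed weights: the classical analysis passes through
$\sigma(S^*\cup S^g_k)$, and this union can be much worse than $S^*$.
(ii) Forced picks: the algorithm of~\cite{su} takes exactly $K$ seeds, even when
every available gain is negative.

\smallskip\noindent\textit{Handling (i).} We never form the union. Each time
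greedy adds a seed, we remove one seed from the set it is compared with.

\smallskip\noindent\textit{Handling (ii).} Forced picks are what break
\eqref{printed}. We bound their cost, and we also analyze the variant that may
discard them.

\subsection{Algorithms}
\paragraph{Greedy.} Start from $S^g_0=\emptyset$. For $k=1,\dots,K$, let
$S^g_k=S^g_{k-1}+v$, where $v\notin S^g_{k-1}$ maximizes
$\Delta(v\mid S^g_{k-1})$. Ties are broken arbitrarily. This is the selection
rule of G-CauIM~\cite{su} with exact values of $\sigma$.

\paragraph{Best prefix.} Let $\bar S$ be a set of largest value among
$S^g_0,\dots,S^g_K$. It needs no further evaluations of $\sigma$, and it
satisfies $\sigma(\bar S)\ge\max\{0,\sigma(S^g_K)\}$.

\section{Theoretical analysis}

We first state the hypothesis of~\cite{su} and the one consequence that drives
the proof. The main guarantee follows (\textbf{Theorem~\ref{main}}), and then two
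extensions.

\begin{condition}[Condition~4.3 of~\cite{su}]\label{cond}
(a) $\delta_i(v\mid S)\le\epsilon_1$ for all $i,v\in V$ and $S\subseteq V$.
(b) $\sum_i|\tau_i|\,p_i(v)\le\epsilon_2$ for all $v\in V$.
\end{condition}

Taking $S=\emptyset$ and $i=v$ in (a), and applying the union bound to (b), we
get\footnote{The condition in~\cite{su} is written with reachability from a node
to a set, while the proof there uses reachability from a set to a node, as we do.
Either direction gives $\epsilon_1\ge1$, which is all that Theorem~\ref{main}
takes from (a).}
\begin{equation}\label{basic}
\epsilon_1\ge1,\qquad
|\sigma(S)|\le\sum_{v\in S}\sum_i|\tau_i|\,p_i(v)\le|S|\,\epsilon_2 .
\end{equation}

\begin{lemma}[Marginal gains vary little]\label{osc}
Under Condition~\ref{cond},
$|\Delta(v\mid S)-\Delta(v\mid T)|\le\epsilon_1\epsilon_2$ for all $v,S,T$.
\end{lemma}

\begin{proof}
Both $\delta_i(v\mid S)$ and $\delta_i(v\mid T)$ lie in $[0,p_i(v)]$, hence in
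$[0,\epsilon_1p_i(v)]$. So they differ by at most $\epsilon_1p_i(v)$. Multiply by
$|\tau_i|$, sum over $i$, and use (b).
\end{proof}

\begin{theorem}[Greedy guarantee for CauIM]\label{main}
1) If all $\tau_i\ge0$, then $\sigma(S^g_K)\ge(1-\frac1e)\sigma(S^*)$.
2) For arbitrary signs, Condition~\ref{cond} gives
\begin{equation}\label{additive}
\sigma(S^g_K)\ \ge\ \sigma(S^*)-K\epsilon_1\epsilon_2 .
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] \eqref{printed} holds whenever $\sigma(S^g_K)\ge-e^{1/K}\epsilon_2$;
\item[(ii)] \eqref{printed} always holds with $\bar S$ in place of $S^g_K$;
\item[(iii)] \eqref{printed} always holds with $K\epsilon_2/e$ in place of
$\epsilon_2e^{1/K-1}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Part 1 is a union bound. For \eqref{additive}, a set of size $k$ contains a node
outside $S^g_{k-1}$. Greedy could have picked that node, so by Lemma~\ref{osc} it
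falls behind by at most $\epsilon_1\epsilon_2$ at step $k$. Items (i)--(iii)
average \eqref{additive} with a lower bound on the output. The complete proof is
in Appendix~\ref{proof-main}.
\end{proof}

By \eqref{basic}, the right side of \eqref{printed} is never positive under
Condition~\ref{cond}, so the printed bound is weaker than it looks. It can become
positive if the empty set is left out of (a), since $\epsilon_1$ is then small
when every node reaches every other with high probability. Our argument covers
this reading too.

\begin{theorem}[Weaker hypothesis]\label{nonempty}
For a cascade, assume Condition~\ref{cond} with (a) required only for nonempty
$S$. Then
\[
\sigma(S^g_K)\ \ge\ \sigma(O)-(K-1)\epsilon_1\epsilon_2
\qquad\text{whenever }1\le|O|\le K .
\]
Hence \eqref{printed} holds whenever $\sigma(S^g_K)\ge0$, and it always holds for
$\bar S$.
\end{theorem}

The proof is in Appendix~\ref{proof-nonempty}.

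The framework of~\cite{su} also lets an ITE depend on which other nodes are
active. The objective is then $\sigma(S)=\sum_i\tau_i(S)p_i(S)$, where
$\tau_i(S)$ is the expected ITE under the seed set $S$. Part 1 fails in this
generality (Section~\ref{examples}), but the printed form of part 2 survives.

\begin{proposition}[State-dependent ITEs]\label{dynamic}
Assume Condition~\ref{cond}, with (b) holding for the weights $\tau_i(S)$ for
every $S$. Then \eqref{printed} holds whenever $\sigma(S^g_K)\ge0$, and it always
holds for $\bar S$.
\end{proposition}

\begin{proof}
Both inequalities in \eqref{basic} remain valid, with $\tau_i(S)$ in place of
$\tau_i$. Thus $\sigma(S^*)\le K\epsilon_1\epsilon_2$, and the right side of
\eqref{printed} is at most $0$.
\end{proof}

\section{Counterexamples}\label{examples}

We ask whether the restrictions above can be removed. Each answer is no.

\smallskip\noindent
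$\bullet$ \textbf{RQ1: Forced picks.} Does \eqref{printed} hold with no proviso,
or can the constant in \eqref{additive} be lowered?\\
$\bullet$ \textbf{RQ2: State dependence.} Does part 1 hold for positive ITEs that
depend on the activation state?\\
$\bullet$ \textbf{RQ3: The condition.} Can (a) be imposed only for $i\ne v$, so
that a new seed's own activation is ignored?

\subsection{Failure of the printed bound}
\textbf{RQ1} Let $K\ge4$ and $0.95\le a<1$. Take one hyperedge $B$ with $K$ nodes
of weight $-1/K$ each, and $K$ isolated nodes of weight $-a$ each. Let the
transmission probability be $1$, so that any seed in $B$ activates all of $B$.
Condition~\ref{cond} holds with $\epsilon_1=\epsilon_2=1$.

While no node of $B$ has been chosen, a node of $B$ gains $-1$ and an isolated
node gains $-a$. Greedy therefore takes all the isolated nodes, and
$\sigma(S^g_K)=-aK$. On the other hand $\sigma(S^*)\ge\sigma(B)=-1$, even if
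$S^*$ is required to have exactly $K$ elements. The right side of
\eqref{printed} is thus at least
\[
-(1-1/e)(K+1)-e^{-3/4}\ >\ -0.64K-1.12\ >\ -0.95K\ \ge\ \sigma(S^g_K).
\]
So \eqref{printed} is false. As $a\to1$, the gaps
$\sigma(\emptyset)-\sigma(S^g_K)$ and $\sigma(B)-\sigma(S^g_K)$ tend to $K$ and
$K-1$. Hence the constants in \eqref{additive} and Theorem~\ref{nonempty} are
both optimal.

The error in~\cite[Appendix~F]{su} is in the last display, which bounds
\[
\sum_{j=0}^{K-1}\Big(1-\frac1K\Big)^{K-1-j}\frac jK\ =\ K\Big(1-\frac1K\Big)^{K}
\]
by $e^{1/K-1}$. This sum grows like $K/e$, so a factor $K$ is lost.
Theorem~\ref{main}(iii) implies the statement with that factor restored.

\subsection{Limits of the hypotheses}
\textbf{RQ2} Take four nodes in one hyperedge, with transmission probability $0$
and $K=2$. Let $T_i\in\{0,1\}$ indicate that $i$ is active. For $M>0$ put
$\tau_1=1+MT_2$, $\tau_2=1+MT_1$ and $\tau_3=\tau_4=2$. All ITEs are positive.
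Greedy takes $\{3,4\}$, of value $4$, while $\{1,2\}$ has value $2+2M$. The ratio
tends to $0$ as $M$ grows.

\medskip\noindent
\textbf{RQ3} Let $K\ge37$, $N=K^2-1$ and $q=1/K$. Consider the IC model with $K$
sources of weight $0$, with $2N$ sinks of weight $1$, and with $N$ sinks of
weight $-1$. Each source activates each positive sink with probability $q$, and
each negative sink with probability $1-(1-q)^2$. There are no other arcs.
Condition (a) holds for $i\ne v$ with $\epsilon_1=2/K$, and (b) holds with
$\epsilon_2=4K$.

With $x=(1-q)^j$, a set of $j$ sources has value
\[
2N(1-x)-N(1-x^2)=N(1-x)^2 .
\]
If only positive sinks have been chosen, a source gains at most $Nq^2<1$, while a
new positive sink gains $1$. Greedy therefore takes $K$ positive sinks, and
$\sigma(S^g_K)=\sigma(\bar S)=K$. The $K$ sources give
$\sigma(S^*)\ge N(1-1/e)^2$. Since $(1-1/e)^3>1/4$, the right side of
\eqref{printed} is at least $N/4-6K-2K$, which exceeds $K$. Under this reading
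\eqref{printed} fails even for an output of positive value.

\section{Related work}

\noindent\textbf{Influence Maximization (IM)}
The live-edge description and the greedy guarantee for IM are due to Kempe,
Kleinberg and Tardos~\cite{kkt}. Our proof of part 1 is the classical argument of
Nemhauser, Wolsey and Fisher~\cite{nwf}, written out for coverage, and we claim no
novelty for it. Wang et al.~\cite{wang} study IC with node weights, and~\cite{su}
builds on their formulas for marginal gains. We refer throughout to the arXiv text
of~\cite{su}, and have not compared it with the later proceedings
version~\cite{su25}. We know of no other proof of the signed guarantee. Cao et
al.~\cite{cao} study a related welfare objective and use greedy as a heuristic
when its responses are signed.

\smallskip\noindent\textbf{Greedy exchange arguments}
Pairing greedy picks with optimal elements is a standard technique from matroid
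optimization. The closest earlier result is by Sviridenko, Vondr\'ak and
Ward~\cite[Theorem~8.1]{svw}, who extend the curvature of Conforti and
Cornu\'ejols~\cite{cc}. They show that greedy has ratio $1-c$ for a non-negative
increasing function whose marginal gains vary by at most a factor $1-c$. Our
induction is the additive counterpart of their argument, and it needs neither
monotonicity nor non-negativity. Conditioning on an explored cluster, as in
Appendix~\ref{proof-nonempty}, is a standard device in percolation. What we add
is the application of these ideas to CauIM, the corrected statement, and the
counterexamples.

\section{Conclusion and Discussion}

The signed guarantee for CauIM rests on one fact: each marginal gain stays in an
interval of length $\epsilon_1\epsilon_2$. The factor $1-1/e$ in \eqref{printed}
is only a weight in an average.

\paragraph{Discussion on the algorithm} Returning the best prefix makes
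\eqref{printed} true as written, at no extra cost.

\paragraph{Future Directions} In weakly connected networks $\epsilon_1$ is close
to $1$ even under Theorem~\ref{nonempty}, and the additive loss can then absorb
the whole optimum. A useful guarantee for such networks, or for state-dependent
ITEs, will need a different hypothesis.

\appendix

\section{The proof of Theorem~\ref{main}}\label{proof-main}

\begin{proof}
\textbf{Part 1.} For every $S$, the union bound gives
\[
p_i(S^*)-p_i(S)\le\Pr[i\in R(S^*)\setminus R(S)]\le\sum_{v\in S^*}\delta_i(v\mid S).
\]
Take $S=S^g_{k-1}$, multiply by $\tau_i\ge0$ and sum over $i$. Each
$\Delta(v\mid S^g_{k-1})$ is at most the greedy gain, which is non-negative, so
\[
\sigma(S^*)-\sigma(S^g_{k-1})\le K\big(\sigma(S^g_k)-\sigma(S^g_{k-1})\big).
\]
Each step therefore multiplies the gap to $\sigma(S^*)$ by at most $1-1/K$. The
final gap is at most $(1-1/K)^K\sigma(S^*)\le\sigma(S^*)/e$.

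\medskip\noindent
\textbf{Part 2.} Put $\eta=\epsilon_1\epsilon_2$. We show by induction on $k$ that
\[
\sigma(S^g_k)\ge\sigma(O)-k\eta\qquad\text{whenever }|O|\le k .
\]
The case $k=0$ is trivial. Let $1\le k\le K$.
\begin{itemize}
\item If $|O|=k$, pick $v\in O\setminus S^g_{k-1}$ and set $O'=T=O-v$.
\item If $|O|<k$, pick any $v\notin S^g_{k-1}$ and set $O'=O$ and $T=\{v\}$.
\end{itemize}
In both cases $|O'|\le k-1$ and $\sigma(O)=\sigma(O')+\Delta(v\mid T)$. By the
greedy rule, the induction hypothesis and Lemma~\ref{osc},
\begin{align*}
\sigma(S^g_k)&\ge\sigma(S^g_{k-1})+\Delta(v\mid S^g_{k-1})\\
&\ge\big(\sigma(O')-(k-1)\eta\big)+\big(\Delta(v\mid T)-\eta\big)=\sigma(O)-k\eta .
\end{align*}
Taking $k=K$ and $O=S^*$ proves \eqref{additive}.

If a number $g$ satisfies $g\ge\sigma(S^*)-K\eta$ and $g\ge-c$, then
\begin{equation}\label{average}
g=\Big(1-\frac1e\Big)g+\frac ge\ \ge\
\Big(1-\frac1e\Big)\big(\sigma(S^*)-K\eta\big)-\frac ce .
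\end{equation}
For (i) and (ii), take $c=e^{1/K}\epsilon_2$, with $g=\sigma(S^g_K)$ and
$g=\sigma(\bar S)$ respectively. For (iii), take $g=\sigma(S^g_K)$ and
$c=K\epsilon_2$, which \eqref{basic} allows.
\end{proof}

\section{The proof of Theorem~\ref{nonempty}}\label{proof-nonempty}

\begin{proof}
Fix $i$, $v$ and a nonempty $S$. For $A\subseteq V$, the event $R(S)=A$ depends
only on the sets $L(u)$ with $u\in A$. On this event no arc leaves $A$. Hence
$i\in R(v)\setminus A$ exactly when some path from $v$ to $i$ avoids $A$. The
existence of such a path depends only on the sets $L(u)$ with $u\notin A$. It has
probability at most $p_i(v)$, and it is impossible if $v\in A$. By independence,
summing over $A$ gives
\[
\delta_i(v\mid S)\le\Pr[v\notin R(S)]\,p_i(v)
=\delta_v(v\mid S)\,p_i(v)\le\epsilon_1p_i(v).
\]
So the proof of Lemma~\ref{osc} applies to all nonempty $S$ and $T$.

Now run the induction of Appendix~\ref{proof-main} over nonempty sets $O$,
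starting at $k=1$. There is no loss at this first step, because $S^g_1$ is a best
singleton. For $k\ge2$, the sets $S^g_{k-1}$, $O'$ and $T$ are all nonempty, so
each step loses at most $\epsilon_1\epsilon_2$. This proves the stated bound.

Finally, let $g=\sigma(\bar S)$, or let $g=\sigma(S^g_K)$ if that value is
non-negative. Then $g\ge0$ and $g\ge\sigma(S^*)-K\epsilon_1\epsilon_2$. The latter
follows from the bound just proved if $S^*\ne\emptyset$, and from $g\ge0$
otherwise. Apply \eqref{average} with $c=e^{1/K}\epsilon_2$.
\end{proof}

\end{document}
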